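\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\bar y}
\newcommand{\bv}{\bar v}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title[A Gevrey threshold for fast controls of a KdV system]{A sharp Gevrey threshold for fast controls of a KdV system along small trajectories}
\author{Claude}
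\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the KdV equation on an interval of non-critical length $L$ with the right Neumann control. We ask whether its small-time local controllability at the origin persists along small trajectories, with a smallness independent of the control time. The size of a trajectory is measured by comparing its $n$-th time derivative with $(3n)!\,r^{-3n}$, and we prove that the answer changes at $r=\sqrt3L/2$. Above this value, the system is locally exactly controllable along every small trajectory in every short time $T$, at a cost at most $e^{C/\sqrt T}$. Below it, there are smooth trajectories of size at most $e^{-c/\sqrt T}$ along which, up to time $T$, the linearized system is not approximately controllable and the nonlinear system is not locally controllable with controls that are small in $L^2$. A small-time obstruction of the kind known at critical lengths thus occurs at every non-critical length, arbitrarily close to the origin. The borderline value of $r$ is not treated.
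\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $L>0$. This paper is concerned with the Korteweg--de Vries (KdV) control system
\be\label{NL}
\left\{\begin{array}{cl}
y_t+y_x+y_{xxx}+yy_x=0 & \mbox{in }(0,T)\times(0,L),\\[4pt]
y(\cdot,0)=y(\cdot,L)=0,\quad y_x(\cdot,L)=u & \mbox{in }(0,T),\\[4pt]
y(0,\cdot)=y_0 & \mbox{in }(0,L),
\end{array}\right.
\ee
near one of its trajectories, when $T$ is small. The initial datum $y_0\in L^2(0,L)$ and the control $u\in L^2(0,T)$ are real. Linearizing \eqref{NL} along a trajectory gives a system of the form
\be\label{LN}
\left\{\begin{array}{cl}
y_t+y_x+y_{xxx}+(ay)_x=0 & \mbox{in }(0,T)\times(0,L),\\[4pt]
y(\cdot,0)=y(\cdot,L)=0,\quad y_x(\cdot,L)=u & \mbox{in }(0,T),\\[4pt]
y(0,\cdot)=y_0 & \mbox{in }(0,L),
\end{array}\right.
\ee
whose real coefficient $a=a(t,x)$ depends on time.

The situation at the origin is well understood. Rosier \cite{Ros97} showed that \eqref{LN} with $a=0$ is exactly controllable in every positive time if and only if $L$ is not in the set of critical lengths
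\[
\cN=\Big\{2\pi\sqrt{(k^2+kl+l^2)/3};\ k,l\in\mathbb N_*\Big\}.
\]
He deduced that \eqref{NL} is small-time locally controllable at $0$ when $L\notin\cN$. For these lengths, Nguyen \cite{Ng26} proved that the cost of fast controls lies between $e^{c/\sqrt T}$ and $e^{C/\sqrt T}$, by a comparison with a skew-adjoint KdV system. The upper bound for the linearized system was obtained independently by Niu and Xiang \cite{NX26}. For $L\in\cN$, obstructions to small-time local controllability were discovered by Coron, Koenig, and Nguyen \cite{CKN24} and extended by Niu and Xiang \cite{NX25}. Zhuo and Liu \cite{ZL26} recently established such an obstruction at every critical length, for controls that are small in $L^2$.

Assume that $L\notin\cN$. One expects the results of Rosier and Nguyen to remain true along trajectories close to $0$. For a fixed $T$ this follows by perturbation. The lower bound of \cite{Ng26} shows, however, that this argument only covers coefficients that are exponentially small in $T^{-1/2}$. It therefore gives nothing for a fixed trajectory as $T\to0$. With the left Dirichlet control, controllability to trajectories in any time follows from Carleman estimates \cite{Ros04,GG08}. With the Neumann control, the available arguments (the reduction to an eigenvalue problem in \cite{Ros97}, the moment method in \cite{Ng26,NX26}) need coefficients that do not depend on time; see \cite{Cre01} for stationary solutions. To our knowledge, the time-dependent question was open.

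We show that the expectation is false for smooth trajectories, and we find the regularity in time at which it becomes true. For $r>0$ and $a\in C^\infty([-1,1];C^1([0,L]))$, set
\[
\|a\|_r=\sup_{n\ge0}\ \frac{r^{3n}}{(3n)!}\ \sup_{|t|\le1}\|\partial_t^na(t,\cdot)\|_{C^1([0,L])},
\qquad\mbox{and let}\qquad r_L=\frac{\sqrt3}{2}\,L .
\]
This norm is finite for some $r$ exactly when $a$ is of Gevrey order $3$ in time. It is finite for every $r$ when $a$ is of Gevrey order less than $3$, in particular when $a$ is analytic in time. By a \emph{trajectory} we mean a real function $\by\in C^\infty([-1,1]\times[0,L])$ that solves the first equation of \eqref{NL} and vanishes at $x=0$ and $x=L$. Its control is $\bar u=\by_x(\cdot,L)$.

Solutions are taken in
\[
X_T=C([0,T];L^2(0,L))\cap L^2((0,T);H^1_0(0,L)).
\]
For $T\le1$, system \eqref{LN} is well posed in $X_T$, and so is \eqref{NL} for small $(y_0,u)$; see \cite{Ros97} and \cite[Appendix A]{CC04}.

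\medskip
Here is our result for the linear system.

\begin{theorem}\label{thm-LN}
Assume that $L\notin\cN$.
\begin{itemize}
\item[a)] Let $r>r_L$. If $\|a\|_r\le\eps$ and $0<T\le1/2$, then for all $y_0,y_T\in L^2(0,L)$ there is $u\in L^2(0,T)$ such that the solution of \eqref{LN} satisfies $y(T,\cdot)=y_T$ and
\[
\|u\|_{L^2(0,T)}\le e^{C/\sqrt T}\big(\|y_0\|_{L^2(0,L)}+\|y_T\|_{L^2(0,L)}\big).
\]
\item[b)] Let $0<r<r_L$. For every $0<T<T_0$ there is $a\in C^\infty([-1,1]\times[0,L])$ with $\|a\|_r\le e^{-c/\sqrt T}$ such that, for all $0<T'\le T$, system \eqref{LN} is neither null controllable nor approximately controllable on $(0,T')$.
\end{itemize}
The positive constants $\eps$, $C$, $c$, $T_0$ depend only on $L$ and $r$.
\end{theorem}

The coefficient in b) can be chosen to be a trajectory, and the nonlinear term does not restore controllability. The threshold is therefore the same for \eqref{NL}.

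\begin{theorem}\label{thm-NL}
Assume that $L\notin\cN$.
\begin{itemize}
\item[a)] Let $r>r_L$, let $\by$ be a trajectory with $\|\by\|_r\le\eps$, and let $0<T\le1/2$. If
\[
\eta:=\|y_0-\by(0,\cdot)\|_{L^2(0,L)}+\|y_T-\by(T,\cdot)\|_{L^2(0,L)}\le e^{-2C/\sqrt T},
\]
then there is $u\in L^2(0,T)$ such that the solution of \eqref{NL} satisfies $y(T,\cdot)=y_T$ and
\[
\|u-\bar u\|_{L^2(0,T)}\le e^{C/\sqrt T}\eta .
\]
\item[b)] Let $0<r<r_L$. For every $0<T<T_0$ there is a trajectory $\by$ with $\|\by\|_r\le e^{-c/\sqrt T}$ and the following property. If
\[
0<T'\le T,\qquad 0<\eta\le\delta,\qquad \|u\|_{L^2(0,T')}\le\delta,
\]
then the solution of \eqref{NL} with $y_0=\by(0,\cdot)+\eta\varphi$ satisfies $y(T',\cdot)\ne\by(T',\cdot)$.
\end{itemize}
The positive constants $\eps$, $C$, $c$, $T_0$, $\delta$ and the function $\varphi\in C_c^\infty(0,L)$ depend only on $L$ and $r$.
\end{theorem}

The main point of the assertions a) is that $\eps$ does not depend on $T$. The power of $T$ in the cost cannot be improved, already for $\by=0$, by \cite{Ng26}. The assertions b) show that a positive minimal time can occur at any non-critical length, although the equation has infinite speed of propagation. We make no claim for $r=r_L$, nor about large controls in Theorem~\ref{thm-NL}~b). A difference between smooth and analytic time-dependent coefficients was observed for hyperbolic systems by Coron and Nguyen \cite{CN21}.

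\medskip
Let us describe the proofs. Controllability of \eqref{LN} fails if there is a nonzero solution of
\be\label{over}
\Phi_t+\Phi_x+\Phi_{xxx}+a\Phi_x=0\ \mbox{ in }(0,T)\times(0,L),\qquad \Phi=\Phi_x=0\ \mbox{ at }x=0\mbox{ and }x=L .
\ee
For $a=0$ and $L\notin\cN$ there is none. There is, however, an explicit function $\Gamma$ that satisfies the equation and the Dirichlet conditions for all $t\in\R$, and for which
\[
\Gamma_x(t,0)=0\ \mbox{ for }t\le0,\qquad \Gamma_x(t,L)=0\ \mbox{ for }t\ge0 .
\]
So \eqref{over} holds to infinite order at $t=0$. The Fourier transform of $\Gamma$ in time decays like $e^{-r_L|\tau|^{1/3}}$, and this is the origin of the threshold.

For $r>r_L$, convolution with $\Gamma$ gives an observability inequality in a Gevrey norm whose constant does not depend on the time interval. A small coefficient can then be absorbed. A smoothing estimate and interpolation bring us back to $L^2$.

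For $r<r_L$, we perturb a combination of time derivatives of $\Gamma$ into an exact solution of \eqref{over}, with $a$ a trajectory. A direct iteration loses derivatives. We avoid the loss by taking as unknowns a primitive $Y$ of the trajectory and the function $\Phi_{xx}+\frac13(Y\Phi)_x+\frac1{18}Y^2\Phi$.

The nonlinear obstruction is then obtained from the Miura transform \cite{Miura68}. This last step is close in spirit to \cite{ZL26}, where a monotone quantity is built from a zero-energy solution of the Lax equations, at the origin and for critical lengths.

\medskip
Section~\ref{sect-Pre} introduces $\Gamma$ and states the existence result for \eqref{over}, which is proved in the appendix. Theorems~\ref{thm-LN} and~\ref{thm-NL} are proved in Sections~\ref{sect-LN} and~\ref{sect-NL}.

\section{Preliminaries}\label{sect-Pre}

From now on $L\notin\cN$. We write $P=\partial_t+\partial_x+\partial_x^3$ and $\hat F(\tau)=\int_\R e^{-i\tau t}F(t)\,dt$. For $\lambda\in\mathbb C$, we consider the equation
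\be\label{ode}
\lambda z+z'+z'''=F\quad\mbox{in }(0,L),
\ee
and we set
\[
m=(1+|\lambda|)^{1/3},\qquad |z|_\lambda=\sum_{j=0}^2m^{-j}\|z^{(j)}\|_{L^\infty(0,L)} .
\]
In formulas involving Fourier transforms, $m=(1+|\tau|)^{1/3}$.

Let $s(x,\lambda)$, $x\in\R$, be the solution of the homogeneous equation with $s=s'=0$ and $s''=1$ at $x=0$. Then $s(-x,\lambda)=s(x,-\lambda)$. Define
\[
E(\lambda)=s(-L,\lambda),\qquad \psi(x,\lambda)=s(x,\lambda)s'(L,\lambda)-s'(x,\lambda)s(L,\lambda).
\]
These functions and the $x$-derivatives of $\psi$ are entire in $\lambda$ and bounded by $Ce^{C|\lambda|^{1/3}}$. The function $s'^2-ss''$ solves the homogeneous equation with $-\lambda$ in place of $\lambda$ and has Cauchy data $0,0,1$. It thus equals $s(\cdot,-\lambda)$, and we obtain
\be\label{psi}
\psi(0,\lambda)=\psi(L,\lambda)=0,\qquad \psi'(L,\lambda)=E(\lambda),\qquad \psi'(0,\lambda)=-E(-\lambda).
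\ee

\begin{lemma}\label{lem-ode}
Let $\nu=\lambda^{1/3}$ be the principal root.
\begin{itemize}
\item[i)] For $\re\lambda\ge-1$ and $|\lambda|$ large, \eqref{ode} has a solution $z_F$ with $|z_F|_\lambda\le Cm^{-2}\|F\|_{L^1}$, and every solution satisfies, for $j=0$ and for $j=1$,
\be\label{res}
|z|_\lambda\le C\big(m^{-2}\|F\|_{L^1}+m^{-j}|z^{(j)}(0)|+|z(L)|+m^{-1}|z'(L)|\big).
\ee
Moreover, $E(\lambda)\sim e^{L\nu}/(3\nu^2)$ as $|\lambda|\to\infty$ in this half-plane.
\item[ii)] For all $\lambda$ with $\re\lambda\ge0$, we have $E(\lambda)\ne0$, equation \eqref{ode} has a unique solution with prescribed $z(0)$, $z(L)$, $z'(L)$, and \eqref{res} holds with $j=0$.
\item[iii)] As $\lambda\to+\infty$ in $\R$,
\[
\frac{E(-\lambda)}{E(\lambda)}=O(e^{-c\nu}),\qquad \frac{\psi''(L,\lambda)-\psi''(0,\lambda)}{E(\lambda)}=\nu+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
In the situation of i), the roots of $\mu^3+\mu+\lambda$ are $\mu_{1,2}=e^{\pm i\pi/3}\nu+O(1/\nu)$ and $\mu_3=-\nu+O(1/\nu)$. Hence $\re\mu_{1,2}\ge-1$ and $\re\mu_3\le-|\nu|/2$. With $x_1=x_2=L$ and $x_3=0$, we take
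\[
z_F(x)=\sum_{k=1}^3\frac1{3\mu_k^2+1}\int_{x_k}^xe^{\mu_k(x-x')}F(x')\,dx' .
\]
Any solution has the form
\be\label{modes}
z=z_F+c_1e^{\mu_1(x-L)}+c_2e^{\mu_2(x-L)}+c_3e^{\mu_3x}.
\ee
The two data at $L$ control $c_1$ and $c_2$ up to an error $o(1)|c_3|$. The datum at $0$ controls $c_3$ up to an error $C(|c_1|+|c_2|)$. This gives \eqref{res}. The asymptotics of $E$ follows from $E(\lambda)=\sum_ke^{-\mu_kL}/(3\mu_k^2+1)$.

The homogeneous solutions with $z(L)=z'(L)=0$ are the multiples of $s(\cdot-L,\lambda)$. So the problem in ii) is uniquely solvable exactly when $E(\lambda)\neq0$. If $z$ solves it with zero data, then $2\re\lambda\,\|z\|_{L^2}^2=-|z'(0)|^2$. For $\re\lambda\ge0$ we get $z'(0)=0$, and then $z=0$ by \cite[Lemma 3.5]{Ros97}. The estimate for bounded $\lambda$ follows by compactness.

For iii), write $z=\psi/E$ in the form \eqref{modes}. Now $\re\mu_{1,2}\sim\nu/2$, so $z(0)=0$ gives $c_3=O(e^{-c\nu})$. Therefore $z'(0)$ and $z''(0)$ are exponentially small, and the conditions at $L$ give $z''(L)=\mu_1+\mu_2+o(1)=\nu+o(1)$.
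\end{proof}

The change $(x,\lambda)\to(L-x,-\lambda)$ gives the same statements in a left half-plane, with the endpoints exchanged. We call them the \emph{reflected} statements. By Lemma~\ref{lem-ode} and \eqref{psi}, for $\tau\in\R$,
\be\label{Esize}
|E(i\tau)|=|E(-i\tau)|\asymp m^{-2}e^{r_L|\tau|^{1/3}},\qquad |\psi(\cdot,i\tau)|_{i\tau}\le Cm^{-1}|E(i\tau)| .
\ee

We define the real function $\Gamma$ on $\R\times[0,L]$ by
\[
\hat\Gamma(\tau,x)=\frac{\psi(x,i\tau)}{E(i\tau)E(-i\tau)} .
\]
Then $|\partial_x^k\hat\Gamma|\le C_km^{k+1}e^{-r_L|\tau|^{1/3}}$. This bound persists for large complex $\tau$ with $|\operatorname{Im}\tau|\le1$, so $\Gamma$ and its $x$-derivatives are Schwartz functions of $t$. By \eqref{psi}, the Fourier transforms of $\Gamma_x(\cdot,0)$ and $\Gamma_x(\cdot,L)$ are $-1/E(i\tau)$ and $1/E(-i\tau)$. Since $1/E$ belongs to the Hardy space of the right half-plane, we obtain
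\be\label{Gamma}
P\Gamma=0,\quad \Gamma(\cdot,0)=\Gamma(\cdot,L)=0,\quad \Gamma_x(t,0)=0\mbox{ for }t\le0,\quad \Gamma_x(t,L)=0\mbox{ for }t\ge0 .
\ee
By \eqref{psi} and uniqueness, $\psi(L-x,-\lambda)=\psi(x,\lambda)$. Hence
\be\label{sym}
\Gamma(-t,L-x)=\Gamma(t,x).
\ee

We next recall some elementary facts on Gevrey functions. Let $A_\rho$ be the Banach algebra of continuous functions of $t\in\R$, or of $(t,x)\in\R\times[0,L]$, with the norm
\[
\|F\|_{A_\rho}=\frac1{2\pi}\int_\R e^{\rho|\tau|^{1/3}}\|\hat F(\tau,\cdot)\|_{L^\infty(0,L)}\,d\tau .
\]
We have $\sum_n\xi^{3n}/(3n)!\asymp e^\xi$ for $\xi\ge0$, and $\binom nk^3\le\binom{3n}{3k}$. These imply the following.
\begin{itemize}
\item[(G1)] $|\partial_t^nF|\le(3n)!\,\rho^{-3n}\|F\|_{A_\rho}$ for all $n$.
\item[(G2)] Let $\rho<r$ and assume that $\|\partial_t^nF\|\le K(3n)!\,r^{-3n}$ for all $n$. If the norm is that of $L^2$, then $\|e^{\rho|\tau|^{1/3}}\hat F\|_{L^2}\le CK$. If it is that of $L^\infty$ and $F$ is supported in a fixed bounded time interval, then $\|F\|_{A_\rho}\le CK$.
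\item[(G3)] Replacing $F$ by $\chi(t)F$ multiplies $K$ by at most $\sum_nr^{3n}\|\chi^{(n)}\|_{L^\infty}/(3n)!$.
\end{itemize}
A \emph{cut-off} is a real function in $C_c^\infty(\R)$ of Gevrey order $2$. For a cut-off, the sum in (G3) is finite for every $r$.

\begin{lemma}\label{lem-local}
Let $Q$ be entire with $|Q(\lambda)|\le Ce^{C|\lambda|^{1/3}}$. Let $F,G\in L^2(\R)$ satisfy $\hat G(\tau)=Q(i\tau)\hat F(\tau)$. If $F$ vanishes on an open interval, then so does $G$.
\end{lemma}

\begin{proof}
The Taylor coefficients of $Q$ satisfy $|Q_n|\le C^{n+1}/(3n)!$. For any cut-off $\theta$, the series $\tilde\theta=\sum_nQ_n\theta^{(n)}$ thus converges uniformly, is supported in the support of $\theta$, and satisfies $\theta*G=\tilde\theta*F$. It remains to let $\theta$ tend to the Dirac mass.
\end{proof}

The assertions b) of both theorems rest on the next result, proved in Appendix~\ref{app}.

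\begin{proposition}\label{pro}
Let $0<r<r_L$. There exist $c,T_0>0$ and $\phi\in C^\infty([0,L])$ with
\be\label{signs}
\phi''(0)>0>\phi''(L),\qquad \int_0^L\phi\,dx<0,
\ee
for which the following holds. For $0<T<T_0$, there are a trajectory $\by$ with $\|\by\|_r\le e^{-c/\sqrt T}$ and a real solution $\Phi\in C^\infty([0,T]\times[0,L])$ of \eqref{over} with $a=\by$. Moreover,
\be\label{close}
\sup_{0\le t\le T}\|\Phi(t,\cdot)-\phi\|_{C^2([0,L])}\to0\quad\mbox{as }T\to0 .
\ee
\end{proposition}

\section{The linear system with a time-dependent coefficient - Proof of Theorem~\ref{thm-LN}}\label{sect-LN}

The adjoint system of \eqref{LN} is
\be\label{adj}
P\Phi+a\Phi_x=0\ \mbox{ in }(0,T)\times(0,L),\qquad \Phi(\cdot,0)=\Phi(\cdot,L)=\Phi_x(\cdot,0)=0 .
\ee
Writing $f=\Phi_x(\cdot,L)$, we have, for a solution $y$ of \eqref{LN},
\be\label{dual}
\frac d{dt}\int_0^Ly\Phi\,dx=uf,\qquad \frac d{dt}\int_0^L\Phi^2\,dx=f^2+\int_0^La_x\Phi^2\,dx .
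\ee

We begin with the inequality that is uniform in the time interval. Let $W$ be the space of functions $F$ of $t$, or of $(t,x)$, such that $\|F\|_W:=\|E(i\tau)\hat F\|_{L^2}$ is finite. For a bounded open interval $I$, set
\[
\|F\|_{W(I)}=\inf\big\{\|G\|_W;\ G=F\mbox{ for }t\in I\big\}.
\]

\begin{lemma}\label{lem-unif}
Let $Z\in L^2(\R;H^3(0,L))$ satisfy $PZ\in W$ and $Z(\cdot,0)=Z(\cdot,L)=Z_x(\cdot,0)=0$. Then
\[
\|Z_x\|_{W(I)}\le C\big(\|PZ\|_{W(I)}+\|Z_x(\cdot,L)\|_{W(I)}\big),
\]
where $C$ depends only on $L$, and in particular not on $I$.
\end{lemma}

\begin{proof}
Let $G,f\in W$ coincide with $PZ$ and $Z_x(\cdot,L)$ for $t\in I$. By the reflected form of Lemma~\ref{lem-ode}~ii), there is $Z^1$ with $PZ^1=G$, with the same three boundary conditions as $Z$, and with
\[
\|Z^1_x\|_W+\|Z^1_x(\cdot,L)\|_W\le C\|G\|_W .
\]
Put $Z^2=Z-Z^1$ and $g=f-Z^1_x(\cdot,L)$. For $t\in I$ we have $PZ^2=0$ and $Z^2_x(\cdot,L)=g$. Multiply the equation of $\hat Z^2$ by $\psi(L-x,i\tau)$ and integrate by parts. This gives
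\[
E(-i\tau)\hat Z^2_x(\tau,L)=-\int_0^L\psi(L-x,i\tau)\,\widehat{PZ^2}(\tau,x)\,dx .
\]
Define $H\in L^2(\R)$ by $\hat H=E(-i\tau)\hat g$. In view of \eqref{Esize}, we can apply Lemma~\ref{lem-local} to $PZ^2(\cdot,x)$ and to $g-Z^2_x(\cdot,L)$. It shows that $H=0$ on $I$. So $H=H_-+H_+$, where $H_-$ is supported to the left of $I$ and $H_+$ to the right of $I$.

Set $Z^3=\Gamma*H_+$, the convolution being in time. By \eqref{Gamma}, $Z^3$ solves $PZ^3=0$, vanishes at both endpoints, and satisfies $Z^3_x(\cdot,0)=0$ on $I$. Since $g=\Gamma_x(\cdot,L)*H$, we also have
\[
g-Z^3_x(\cdot,L)=\Gamma_x(\cdot,L)*H_-=0\quad\mbox{on }I .
\]
Thus $Z^2-Z^3$ solves \eqref{over} with $a=0$ on the time interval $I$. It vanishes there by Rosier's observability inequality \cite{Ros97}. Hence $Z=Z^1+Z^3$ for $t\in I$. Finally, \eqref{Esize} gives
\[
\|Z^3_x\|_W\le C\|H_+\|_{L^2}\le C\|H\|_{L^2}\le C\big(\|f\|_W+\|G\|_W\big),
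\]
and we take the infimum over $f$ and $G$.
\end{proof}

The next lemma shows that the solutions of \eqref{adj} are as regular in time as $a$, with no loss in $r$. Its proof uses Kato's exponential weight \cite{Kato83}.

\begin{lemma}\label{lem-smooth}
Let $0<\rho<r$, $\|a\|_r\le1$, and $0<T\le1/2$. There is $\chi\in C_c^\infty(\R;[0,1])$, supported in $[0,3T/4]$ and equal to $1$ on $[T/4,T/2]$, such that every solution $\Phi\in C^\infty([0,T];H^3(0,L))$ of \eqref{adj} satisfies
\[
\|e^{\rho|\tau|^{1/3}}\hat G\|_{L^2}\le e^{C/\sqrt T}\|\Phi(T,\cdot)\|_{L^2(0,L)}\qquad\mbox{for }G=\chi\Phi_x,\ \ G=\chi'\Phi,\ \mbox{ and }G=\chi f .
\]
Here $C$ depends only on $L$, $\rho$, and $r$.
\end{lemma}

\begin{proof}
Let $N=T^{-1/2}$ and $\|z\|_N^2=\int_0^Le^{-Nx}z^2\,dx$. Suppose that $Pz+az_x=F$ and that $z$ satisfies the boundary conditions in \eqref{adj}. Multiplying by $2e^{-Nx}z$, we find
\[
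-\frac d{dt}\|z\|_N^2+3N\|z_x\|_N^2\le(N+N^3)\|z\|_N^2+2\|z\|_N\|F-az_x\|_N,
\]
and hence
\be\label{kato}
-\frac d{dt}\|z\|_N^2+2N\|z_x\|_N^2\le4N^3\|z\|_N^2+\|F\|_N^2 .
\ee
We also have, for $0<h\le1/N$,
\be\label{interp}
\|z_t\|_N\le C\big(h\|z_{tx}\|_N+h^{-2}\|z_x\|_N+\|F\|_N\big).
\ee
To see this, divide $(0,L)$ into intervals $J$ of length comparable to $h$. On each of them the weight is comparable to a constant. If $\zeta\in C_c^\infty(J)$ is a rescaled bump function of integral $1$, then
\[
\|z_t\|_{L^2(J)}\le Ch\|z_{tx}\|_{L^2(J)}+Ch^{1/2}\Big|\int\zeta z_t\Big|,\qquad
\int\zeta z_t=\int\zeta F-\int\big((1+a)\zeta+\zeta''\big)z_x .
\]
Squaring and summing over $J$ gives \eqref{interp}.

The function $z_n=\partial_t^n\Phi$ satisfies the above equation with
\[
F_n=-\sum_{k=1}^n\binom nk\partial_t^ka\ \partial_xz_{n-k} .
\]
Set $\ell_n=\frac18N^{-3/2}(N+n)^{-3/2}$, $t_0=T$, and $t_n=t_{n-1}-\ell_n$. Then $\ell_n\le N^{-3}$ and $\sum_{n\ge1}\ell_n\le T/4$. Define
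\[
D_n^2=\int_0^{t_n}\|\partial_xz_n\|_N^2\,dt,\qquad d_n=\frac{r^{3n}}{(3n)!}D_n,\qquad M_n=\max_{j\le n}d_j .
\]
Since $N^3T=N$, \eqref{kato} gives $d_0\le e^{CN}\|\Phi(T,\cdot)\|_{L^2}$.

Let $n\ge1$ and $\omega(t)=\min\{1,(t_{n-1}-t)/\ell_n\}$. We multiply \eqref{kato} for $z_n$ by $\omega^3$ and integrate over $(0,t_{n-1})$:
\[
2N\int\omega^3\|\partial_xz_n\|_N^2\le\frac7{\ell_n}\int\omega^2\|z_n\|_N^2+\int\|F_n\|_N^2 .
\]
We bound $\|z_n\|_N$ by \eqref{interp} for $z_{n-1}$, with $h^2=\kappa N\ell_n\omega(t)$. For a small fixed $\kappa$, the term containing $\partial_xz_n$ is absorbed by the left-hand side. We obtain
\be\label{Dn}
D_n\le C(N\ell_n)^{-3/2}\big(D_{n-1}+\|F_{n-1}\|\big)+\|F_n\|,
\ee
where the norms of $F_{n-1}$ and $F_n$ are the weighted $L^2$ norms on $(0,t_{n-1})\times(0,L)$. Now
\[
\frac{r^{3n}}{(3n)!}\|F_n\|\le\sum_{k=1}^n\binom nk^{-2}d_{n-k}\le d_0+\frac{M_{n-1}}n,
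\]
and $(N\ell_n)^{-3/2}n^{-3}=C\beta(n/N)$, where $\beta(\xi)=\xi^{-3}(1+\xi)^{9/4}$ decreases to $0$. So \eqref{Dn} yields
\[
d_n\le\Big(C_1\beta(n/N)+\frac1n\Big)M_{n-1}+d_0 .
\]
Fix $K\ge4$ with $C_1\beta(K)\le1/4$. For $n>KN$ we get $M_n\le\max\{M_{n-1},2d_0\}$. For $n\le KN$ we get $M_n\le(2+C_1\beta(n/N))M_{n-1}$, and
\[
\sum_{1\le n\le KN}\log\big(2+C_1\beta(n/N)\big)\le N\int_0^K\log(2+C_1\beta)\,d\xi\le CN .
\]
Removing the weight costs a factor $e^{NL/2}$. Therefore, for all $n$,
\be\label{gev}
\|\partial_t^n\Phi_x\|_{L^2((0,3T/4)\times(0,L))}\le e^{CN}(3n)!\,r^{-3n}\|\Phi(T,\cdot)\|_{L^2}.
\ee
The same bounds hold for $\Phi$ by Poincar\'e's inequality. They hold for $f$ with any $r'<r$ in place of $r$, because
\[
Lf=-\int_0^Lx(L-x)\big(\Phi_t+(1+a)\Phi_x\big)\,dx .
\]

As in \cite[Theorem 1.3.5]{Hor}, let $\chi$ be the convolution of $\mathbf 1_{[T/8,5T/8]}$ with all the functions $\ell_j^{-1}\mathbf 1_{[-\ell_j/2,\ell_j/2]}$, $j\ge1$. It has the required support and values, and $|\chi^{(n)}|\le\prod_{j\le n}(2/\ell_j)$. Since $1/\ell_j\le(N\ell_j)^{-3/2}$,
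\[
\sum_n\frac{r^{3n}}{(3n)!}\|\chi^{(n)}\|_{L^\infty}\le\sum_n\prod_{j\le n}C\beta(j/N)\le e^{CN}.
\]
The same holds for $\chi'$ with any $r'<r$. The conclusion follows from \eqref{gev}, (G3), and (G2).
\end{proof}

We now prove Theorem~\ref{thm-LN}.

\medskip
\noindent{\it Step 1:} Proof of Assertion a). By \eqref{dual} and duality, it is enough to show that
\be\label{obs}
\|\Phi(T,\cdot)\|_{L^2(0,L)}\le e^{C/\sqrt T}\|f\|_{L^2(0,T)}
\ee
for the solutions of \eqref{adj} with final data in a dense set. We may thus assume that $\Phi\in C^\infty([0,T];H^3(0,L))$. Indeed, given $\Phi_T\in L^2(0,L)$, solve the adjoint equation backward from rest with the source $-\zeta(t)\Phi_T$, where $\zeta\in C_c^\infty(T,1)$. Differentiating in time shows that this solution has the required regularity. Its value at time $T$ tends to $\Phi_T$ when $\zeta$ tends to the Dirac mass at $T$.

Fix $r_L<\rho<r$ and a cut-off $\theta$ supported in $(-1,1)$ and equal to $1$ on $[0,1/2]$. By (G2) and (G3), $\|\theta a\|_{A_\rho}\le C\eps$. By \eqref{Esize},
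\[
|E(i\tau)|\le Ce^{\rho|\tau-\tau'|^{1/3}}|E(i\tau')| .
\]
Hence multiplication by $\theta a$ has norm at most $C\eps$ on $W$, and also for the seminorms $\|\cdot\|_{W(I)}$.

Let $I=(T/4,T/2)$ and $Z=\chi\Phi$. By Lemma~\ref{lem-smooth}, $Z_x$ and $PZ=\chi'\Phi-\theta aZ_x$ belong to $W$. Since $PZ=-\theta aZ_x$ on $I$, Lemma~\ref{lem-unif} gives
\[
\|Z_x\|_{W(I)}\le C\eps\|Z_x\|_{W(I)}+C\|\chi f\|_W .
\]
The constant $C$ does not depend on $T$. We fix $\eps\le1$ with $C\eps\le1/2$. Using H\"older's inequality and Lemma~\ref{lem-smooth}, we get, with $\vartheta=r_L/\rho<1$,
\[
\|\Phi\|_{L^2(I\times(0,L))}\le C\|\chi f\|_W\le C\|f\|_{L^2(0,T)}^{1-\vartheta}\Big(e^{C/\sqrt T}\|\Phi(T,\cdot)\|_{L^2}\Big)^{\vartheta}.
\]
On the other hand, the second identity in \eqref{dual} implies
\[
\|\Phi(T,\cdot)\|_{L^2}\le CT^{-1/2}\|\Phi\|_{L^2(I\times(0,L))}+C\|f\|_{L^2(0,T)} .
\]
Young's inequality now gives \eqref{obs}.

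\medskip
\noindent{\it Step 2:} Proof of Assertion b). Take $a=\by$ and $\Phi$ from Proposition~\ref{pro}. For $T_0$ small, $\Phi(t,\cdot)\ne0$ for all $t\in[0,T]$, by \eqref{close}. By \eqref{dual}, $\int_0^Ly\Phi\,dx$ is constant on $[0,T]$ whatever the control. So the datum $\Phi(0,\cdot)$ cannot be steered to $0$ at time $T'$, and every state reached from $0$ at time $T'$ is orthogonal to $\Phi(T',\cdot)$. \qed

\begin{remark}
The size of $a$ in Assertion b) is optimal up to the value of $c$. Indeed, the term $a\Phi_x$ changes $f$ by at most $C\|a\|_{L^\infty}\|\Phi(T,\cdot)\|_{L^2}$ in $L^2(0,T)$ when $\|a\|_{L^\infty}\le1$. By \eqref{obs} for $a=0$, system \eqref{LN} is thus exactly controllable in time $T$ as soon as $\|a\|_{L^\infty}\le e^{-C'/\sqrt T}$ with $C'$ large.
\end{remark}

\section{The nonlinear system along a trajectory - Proof of Theorem~\ref{thm-NL}}\label{sect-NL}

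\noindent{\it Step 1:} Proof of Assertion a). The difference $w=y-\by$ must solve \eqref{LN} with $a=\by$, the source $-ww_x$, and the control $u-\bar u$. Recall that $\|w\tilde w_x\|_{L^1((0,T);L^2)}\le C\|w\|_{X_T}\|\tilde w\|_{X_T}$.

Given $w\in X_T$, let $\mathcal Tw$ be the solution of this linear system that goes from $y_0-\by(0,\cdot)$ to $y_T-\by(T,\cdot)$ with the control of minimal norm. This control depends linearly on the two states and the source. By Theorem~\ref{thm-LN}~a), with $K=e^{C_1/\sqrt T}$, both its norm and $\|\mathcal Tw\|_{X_T}$ are at most $K(\eta+\|w\|_{X_T}^2)$, and
\[
\|\mathcal Tw-\mathcal T\tilde w\|_{X_T}\le K\big(\|w\|_{X_T}+\|\tilde w\|_{X_T}\big)\|w-\tilde w\|_{X_T}.
\]
If $8K^2\eta\le1$, then $\mathcal T$ is a contraction of the closed ball of radius $2K\eta$. Its fixed point gives a control with $\|u-\bar u\|_{L^2(0,T)}\le2K\eta$. Assertion a) follows by taking $C$ large.

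\medskip
\noindent{\it Step 2:} Proof of Assertion b). Let $\phi$, $\by$, $\Phi$ be given by Proposition~\ref{pro}, and fix $\varphi\in C_c^\infty(0,L)$ with $\int_0^L\phi\varphi=2$. By \eqref{signs} and \eqref{close}, there is $c_*>0$ such that, for $T_0$ small and $t\in[0,T]$,
\be\label{signs2}
\Phi_{xx}(t,0)\ge c_*,\quad \Phi_{xx}(t,L)\le-c_*,\quad \int_0^L\Phi(t,\cdot)\le-c_*,\quad \int_0^L\Phi(0,\cdot)\varphi\ge1 .
\ee
The constants below do not depend on $T$, $T'$, or $\delta$. We take $\delta$ small, and then $T_0$ so small that $\|\by\|_r\le\delta$. The energy inequality $\|y(t,\cdot)\|_{L^2}^2\le\|y_0\|_{L^2}^2+\|u\|_{L^2}^2$ gives $\|y(t,\cdot)\|_{L^2}\le C\delta$ on $[0,T']$.

\smallskip
\emph{The Miura variable.} Fix $\zeta\in C_c^\infty(0,L)$ with $\zeta\ge0$ and $\int\zeta=1$. The map $v\mapsto(v_x+v^2,\int\zeta v)$ is a smooth diffeomorphism between neighborhoods of $0$ in $H^1(0,L)$ and in $L^2(0,L)\times\R$. We define $v(t,\cdot)$ by
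\be\label{miura}
v_x+v^2=-\frac y6,\qquad \int_0^L\zeta v\,dx=k(t),
\ee
where $k$ solves the ordinary differential equation
\[
k'=\int_0^L\big((\zeta'+\zeta''')v-2\zeta'v^3\big)\,dx,\qquad k(0)=0 .
\]
Since $|k'|\le C(\delta+|k|)$, the function $v$ is defined on $[0,T']$ and $\|v(t,\cdot)\|_{H^1}\le C\delta$. It depends continuously, in $C([0,T'];H^1)$, on $y\in C([0,T'];L^2)$. We define $\bv$ from $\by$ in the same way and set $d=v-\bv$. Then
\be\label{dx}
d_x+2\bv d+d^2=-\frac16(y-\by),\qquad \|d(0,\cdot)\|_{H^1}\le C\|y_0-\by(0,\cdot)\|_{L^2}.
\ee

We claim that, for all $y_0$ and $u$ of size $O(\delta)$,
\be\label{key}
\int_0^L\Phi\Big(\frac{y-\by}6+d^2\Big)(T',x)\,dx\ \ge\ \frac16\int_0^L\Phi(0,\cdot)\big(y_0-\by(0,\cdot)\big)\,dx-C\|y_0-\by(0,\cdot)\|_{L^2}^2 .
\ee
By continuity, it suffices to prove this for $y_0\in C_c^\infty(0,L)$ and $u\in C_c^\infty(0,T')$. Then $y\in C([0,T'];H^3)\cap C^1([0,T'];L^2)$ by \cite{BSZ03}, and $v\in C([0,T'];H^4)\cap C^1([0,T'];H^1)$. Miura's identity \cite{Miura68} reads
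\be\label{miura2}
(\partial_x+2v)(Pv-6v^2v_x)=-\frac16(Py+yy_x).
\ee
Its right-hand side vanishes, so $Pv-6v^2v_x$ is at each time a multiple of $\exp(-2\int_0^xv)$. The equation for $k$ says that its integral against $\zeta$ is zero. Hence $Pv=6v^2v_x$, and likewise for $\bv$. It follows that
\be\label{Pd}
Pd=\big(6\bv^2d+6\bv d^2+2d^3\big)_x .
\ee

\emph{An identity with signed boundary terms.} Linearizing \eqref{miura2} at $\bv$ and transposing gives
\[
(P-6\bv^2\partial_x)(\partial_x-2\bv)=(\partial_x-2\bv)(P+\by\partial_x).
\]
Thus $\Xi=\Phi_x-2\bv\Phi$ satisfies $P\Xi=6\bv^2\Xi_x$. At both endpoints, \eqref{over} gives $\Phi_{xxx}=0$. So there
\[
\Xi=0,\qquad \Xi_x=\Phi_{xx},\qquad \Xi_{xx}=-2\bv\Phi_{xx},\qquad d_x+2\bv d=-d^2 .
\]
Using \eqref{Pd} and integrating by parts, we obtain
\begin{align*}
\frac d{dt}\int_0^L\Xi\,d\,dx&=\big[\Xi_xd_x-\Xi_{xx}d\big]_0^L-\int_0^L\Xi_x(6\bv+2d)d^2\,dx\\
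&=-\big[\Phi_{xx}d^2\big]_0^L-\int_0^L\Xi_x(6\bv+2d)d^2\,dx .
\end{align*}
The function $\Xi_x$ is uniformly bounded, by \eqref{close} and \eqref{miura} for $\bv$. Let $\Omega=(0,T')\times(0,L)$ and $B=\int_0^{T'}\big(d(t,0)^2+d(t,L)^2\big)\,dt$. By \eqref{signs2},
\be\label{mono}
\Big[\int_0^L\Xi\,d\,dx\Big]_{t=0}^{t=T'}\ge c_*B-C\delta\|d\|_{L^2(\Omega)}^2 .
\ee

\emph{The interior term.} Let $g\in C_c^\infty(\Omega)$. By the reflected form of Lemma~\ref{lem-ode}~ii) and the Paley--Wiener theorem, there is a smooth $\Theta$, vanishing for $t\ge T'$, such that
\[
P\Theta=g,\qquad \Theta(\cdot,0)=\Theta(\cdot,L)=\Theta_x(\cdot,0)=0,\qquad \sum_{j=0}^2\sup_x\|\partial_x^j\Theta(\cdot,x)\|_{L^2(\R)}\le C\|g\|_{L^2}.
\]
The energy identity also gives $\|\Theta(0,\cdot)\|_{L^2}\le\|g\|_{L^2}$. By \eqref{Pd},
\[
\int_\Omega d\,g=-\int_0^L(d\,\Theta)(0,x)\,dx+\int_0^{T'}\big[d\,\Theta_{xx}-d_x\Theta_x\big]_0^L\,dt+\int_\Omega\Theta_x\big(6\bv^2+6\bv d+2d^2\big)d .
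\]
At the endpoints $|d_x|\le C\delta|d|$. Taking the supremum over $g$ and absorbing the last term, we get
\be\label{inter}
\|d\|_{L^2(\Omega)}^2\le C\big(\|d(0,\cdot)\|_{L^2}^2+B\big).
\ee
By \eqref{dx}, $\int_0^L\Xi\,d\,dx=\int_0^L\Phi\big(\frac16(y-\by)+d^2\big)\,dx$. So \eqref{key} follows from \eqref{mono}, \eqref{inter}, and \eqref{dx} when $\delta$ is small.

\smallskip
\emph{Conclusion.} Let $y_0=\by(0,\cdot)+\eta\varphi$ and suppose that $y(T',\cdot)=\by(T',\cdot)$. Then $d_x+(v+\bv)d=0$ at time $T'$, so that $d(T',x)^2=d(T',0)^2(1+O(\delta))$. By the third inequality in \eqref{signs2}, the left-hand side of \eqref{key} is at most $0$. By the fourth, its right-hand side is at least $\eta/6-C\eta^2$. This is a contradiction for $0<\eta\le\delta$ and $\delta$ small. \qed

\begin{remark}
Every real control $\bar u$ that is small in $A_r$ generates a trajectory with $\|\by\|_r\le C\|\bar u\|_{A_r}$. Indeed, by Lemma~\ref{lem-ode}~ii), the problem $P\by=-\by\by_x$ with the boundary conditions in \eqref{NL} is solved on $\R$ by a contraction for the norm $\|\by\|_{A_r}+\|\by_x\|_{A_r}$, and (G1) gives the bound. For $r>r_L$, Assertion a) applies to all these trajectories.
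\end{remark}

\appendix

\section{Proof of Proposition~\ref{pro}}\label{app}

The first subsection contains four lemmas, and the second one combines them in a fixed point argument. A smooth function of $t$ is called \emph{flat} if it vanishes to infinite order at $t=0$. Let $\cG$ be the space of real smooth functions $F$ of $t\in\R$, or of $(t,x)$, such that
\[
|\partial_t^n\partial_x^kF|\le C(3n)!\,\rho^{-3n}\quad\mbox{for all }n,
\]
on each bounded time interval, for each $k$ and each $\rho<r_L$, with $C$ independent of $n$. This space is stable under differentiation and under integration in time, and it contains $\Gamma$ by (G1). We fix a cut-off $\theta$ equal to $1$ on $[-1,1]$.

\subsection{Four lemmas}

\begin{lemma}\label{lem-flat}
Let $f\in\cG$ be flat and let $\rho<r_L$. There is $c>0$ such that, for small $T$, some real $f_T\in A_\rho$ satisfies $f_T=f$ on $[0,T]$ and $\|f_T\|_{A_\rho}\le e^{-c/\sqrt T}$.
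\end{lemma}

\begin{proof}
Fix $\rho<\rho'<r_L$. The function $g=\mathbf 1_{t>0}\,\theta f$ is smooth, and it belongs to $A_{\rho'}$ by (G2) and (G3). Set
\[
f_T(t)=g(t)-\sum_{j<k}\frac{T^j}{j!}g^{(j)}(t-T).
\]
Then $f_T=f$ on $[0,T]$, and $|\hat f_T|\le|T\tau|^k|\hat g|/k!$ by Taylor's formula. Hence
\[
\|f_T\|_{A_\rho}\le\frac{T^k(3k)!}{k!\,(\rho'-\rho)^{3k}}\|g\|_{A_{\rho'}}\le C(C_1Tk^2)^k .
\]
We take for $k$ the integer part of $(eC_1T)^{-1/2}$.
\end{proof}

The next lemma provides the approximate solutions from which we start.

\begin{lemma}\label{lem-approx}
There are $\Phi_0,\Phi_1,\Phi_2\in\cG$ such that $\phi:=\Phi_0(0,\cdot)$ satisfies \eqref{signs} and the following holds. For $\xi\in\R^2$, the function $\Phi^\xi=\Phi_0+\xi_1\Phi_1+\xi_2\Phi_2$ satisfies $P\Phi^\xi=0$ and $\Phi^\xi(\cdot,0)=0$, and the functions
\[
\Phi^\xi_x(t,0),\qquad \Phi^\xi(t,L)-\xi_1+\xi_2t,\qquad \Phi^\xi_x(t,L)-\xi_2
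\]
are flat.
\end{lemma}

\begin{proof}
Let $M(t)=\int_0^L\Gamma(t,x)\,dx$. It is even by \eqref{sym}, and $M'=\Gamma_{xx}(\cdot,0)-\Gamma_{xx}(\cdot,L)$. We first show that $M'$ is not flat.

Let $G(\lambda)=\int_0^\infty e^{-\lambda t}M'(t)\,dt$ for $\re\lambda\ge0$, and $R(\lambda)=\psi''(0,\lambda)-\psi''(L,\lambda)$. Since $M'$ is odd,
\[
G(\lambda)-G(-\lambda)=\frac{R(\lambda)}{E(\lambda)E(-\lambda)}\quad\mbox{for }\lambda\in i\R .
\]
Therefore
\[
Q(\lambda)=\left\{\begin{array}{ll}
E(-\lambda)G(-\lambda)&\mbox{if }\re\lambda\le0,\\[4pt]
E(-\lambda)G(\lambda)-R(\lambda)/E(\lambda)&\mbox{if }\re\lambda\ge0
\end{array}\right.
\]
is an entire function, bounded by $Ce^{C|\lambda|^{1/3}}$.

Assume that $M'$ is flat. Then $\mathbf 1_{t>0}M'$ is smooth, and Plancherel's theorem gives
\[
\int_\R\tau^{2n}|G(i\tau)|^2\,d\tau\le\int_\R\tau^{2n}|\widehat{M'}(\tau)|^2\,d\tau\quad\mbox{for all }n .
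\]
Multiply by $(2r_L)^{6n}/(6n+12)!$ and sum over $n$. The resulting weight is comparable to $m^{-12}e^{2r_L|\tau|^{1/3}}$. Since $|\widehat{M'}|\le Cm^3e^{-r_L|\tau|^{1/3}}$, the sum of the right-hand sides is finite. By \eqref{Esize}, we get $\int_\R m^{-8}|Q(i\tau)|^2\,d\tau<\infty$. The entire function $(Q(\lambda)-Q(0)-Q'(0)\lambda)/\lambda^2$ is thus of exponential type zero and square integrable on $i\R$. It vanishes by the Paley--Wiener theorem, so $Q$ is affine. But $G(\lambda)=Q(-\lambda)/E(\lambda)$ for $\lambda>0$, and Lemma~\ref{lem-ode}~iii) gives
\[
Q(\lambda)=Q(-\lambda)\frac{E(-\lambda)}{E(\lambda)}-\frac{R(\lambda)}{E(\lambda)}=\lambda^{1/3}+o(1)\quad\mbox{as }\lambda\to+\infty .
\]
This is a contradiction.

Hence $\kappa:=M^{(n+1)}(0)\ne0$ for some odd $n$. By \eqref{sym}, $\partial_t^n\Gamma(0,\cdot)$ is odd about $L/2$. Its integral is zero, and its second derivatives at $0$ and $L$ are $\kappa/2$ and $-\kappa/2$. We set
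\[
\Phi_0=\kappa^{-1}\big(\partial_t^n\Gamma-\gamma\,\partial_t^{n+1}\Gamma\big)
\]
with $\gamma>0$ small. Then $\int_0^L\phi=-\gamma$ and \eqref{signs} holds. The conditions for $\xi=0$ follow from \eqref{Gamma}.

To define $\Phi_1$ and $\Phi_2$, consider the four functions
\[
\Gamma_1=\int_{-\infty}^t\Gamma,\qquad \int_{-\infty}^t\Gamma_1,\qquad s(x,0),\qquad ts(x,0)+\partial_\lambda s(x,0).
\]
They belong to $\cG$, are annihilated by $P$, vanish at $x=0$, and have a flat Neumann trace there. For $t\ge0$, their Dirichlet and Neumann traces at $x=L$ are
\[
\Big(0,\frac1{E(0)}\Big),\qquad \Big(0,\frac t{E(0)}+*\Big),\qquad \big(E(0),*\big),\qquad \big(E(0)t+*,\,*\,t+*\big),
\]
where the stars denote constants. These form a basis of the pairs of affine functions. We take for $\Phi_1$ and $\Phi_2$ the combinations with traces $(1,0)$ and $(-t,1)$.
\end{proof}

We now give the change of unknown that removes the loss of derivatives. For a function $Y$, write $y=Y_x$ and
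\[
\cD\Phi=\Phi_{xx}+\frac13(Y\Phi)_x+\frac1{18}Y^2\Phi,\qquad
\cQ(Y,\Phi)=-\frac1{18}\big(3y^2\Phi_x+Yy^2\Phi+Y^2y\Phi_x\big).
\]

\begin{lemma}\label{lem-gauge}
Let $Y,\Phi\in C^\infty([0,T]\times[0,L])$ and $V=\cD\Phi$. Assume that
\be\label{YV}
\left\{\begin{array}{cl}
PY=-\frac12y^2,\qquad PV=\cQ(Y,\Phi)&\mbox{in }(0,T)\times(0,L),\\[4pt]
y=0,\qquad V_x=\frac13YV,\qquad V_{xx}+V=\frac1{18}Y^2V&\mbox{at }x=0\mbox{ and }x=L .
\end{array}\right.
\ee
Assume also that $\Phi(\cdot,0)=\Phi_x(\cdot,0)=0$ and $\Phi(0,L)=\Phi_x(0,L)=0$. Then $\Phi$ solves \eqref{over} with $a=y$.
\end{lemma}

\begin{proof}
Let $R=P\Phi+y\Phi_x$. The rule $P(fg)=fPg+gPf+3(f_xg_x)_x$ gives
\begin{align*}
P\Phi_{xx}&=R_{xx}-(y\Phi_x)_{xx},\\
P(Y\Phi)&=YR-Yy\Phi_x-\tfrac12y^2\Phi+3(y\Phi_x)_x,\\
P(Y^2\Phi)&=Y^2R+18\cQ(Y,\Phi)+\big(3y^2\Phi+6Yy\Phi_x\big)_x .
\end{align*}
It follows that $PV=\cD R+\cQ(Y,\Phi)$, so $\cD R=0$.

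At an endpoint, write $\simeq$ for equality modulo linear combinations of $\Phi$ and $\Phi_x$ with coefficients smooth in $t$. Since $y=0$ there,
\[
V\simeq\Phi_{xx},\qquad V_x\simeq\Phi_{xxx}+\tfrac13Y\Phi_{xx},\qquad V_{xx}\simeq\Phi_{xxxx}+\tfrac13Y\Phi_{xxx}+\tfrac1{18}Y^2\Phi_{xx}.
\]
The boundary conditions in \eqref{YV} thus give $\Phi_{xxx}\simeq0$ and $\Phi_{xxxx}+\Phi_{xx}\simeq0$. Hence $R\simeq\Phi_t$ and $R_x\simeq\Phi_{tx}$.

At $x=0$ this means $R=R_x=0$. As $\cD R=0$, we get $R=0$ everywhere. At $x=L$ it then means that $(\Phi,\Phi_x)(\cdot,L)$ solves a homogeneous linear differential system in $t$. This pair vanishes at $t=0$, hence on $[0,T]$.
\end{proof}

Set $p_e=\phi''(e)$ for $e\in\{0,L\}$, so that $p_0\ne p_L$. The last lemma treats the linearization of \eqref{YV} at $(Y,V)=(0,\Phi_{0,xx})$, with coefficients frozen at $t=0$.

\begin{lemma}\label{lem-sys}
There is $\sigma\in[-1,1]$ such that, for $\re\lambda=\sigma$, the problem
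\be\label{frozen}
\left\{\begin{array}{l}
\lambda Y+Y'+Y'''=F,\qquad \lambda U+U'+U'''=G\qquad\mbox{in }(0,L),\\[4pt]
Y'(e)=0,\quad U'(e)-\frac13p_eY(e)=g_e,\quad U''(e)+U(e)=h_e\qquad\mbox{for }e\in\{0,L\}
\end{array}\right.
\ee
has a unique solution, and
\[
|Y|_\lambda+m|U|_\lambda\le CS,\qquad S:=m^{-2}\|F\|_{L^\infty}+m^{-1}\|G\|_{L^\infty}+\sum_e\big(|g_e|+m^{-1}|h_e|\big).
\]
\end{lemma}

\begin{proof}
We first prove the estimate for $|\re\lambda|\le1$ and $|\lambda|$ large. Subtract the solutions $z_F$ and $z_G$ of Lemma~\ref{lem-ode}~i). We may then assume that $Y$ and $U$ solve the homogeneous equation, with
\[
m^{-1}|Y'(e)|+|U'(e)-\tfrac13p_eY(e)|+m^{-1}|U''(e)+U(e)|\le CS .
\]
The function $z_e=U'-\frac13p_eY$ also solves the homogeneous equation. It satisfies $|z_e(e)|\le CS$, and $|z_e'|\le CmS+\|U\|_{L^\infty}$ at both endpoints. We apply \eqref{res} with $j=1$ to $z_L$, and its reflected form to $z_0$. Since $p_0\ne p_L$, this gives
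\[
|Y|_\lambda+|U'|_\lambda\le C\big(S+m^{-1}\|U\|_{L^\infty}\big).
\]
From $\lambda U=-U'-U'''$ we get $m|U|_\lambda\le C|U'|_\lambda$, and the estimate follows.

The determinant of the six boundary conditions is an entire function of $\lambda$. By the estimate, it has finitely many zeros in the strip $|\re\lambda|\le1$. We choose a line $\re\lambda=\sigma$ that avoids them, and we use compactness for bounded $\lambda$.
\end{proof}

\subsection{Construction of the trajectory}\mbox{}

\smallskip
\noindent{\it Step 1:} The spaces. For $\Lambda\ge1$, let $w(\tau)=\exp\big(r(\Lambda+|\tau|)^{1/3}-r\Lambda^{1/3}\big)$ and
\[
\|F\|_{(k)}=\frac1{2\pi}\int_\R w(\tau)\,m^k\,\|\hat F(\tau,\cdot)\|_{L^\infty(0,L)}\,d\tau,\qquad k\ge0 .
\]
These are algebra norms, because $w$ and $m$ are submultiplicative. For fixed $\Lambda$, the weight $w$ is comparable to $e^{r|\tau|^{1/3}}$. Moreover $w\le e^{r|\tau|^{1/3}}$, and $w\to1$ pointwise as $\Lambda\to\infty$. We measure real unknowns and data by
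\begin{align*}
\|(Y,U)\|&=\sum_{j=0}^2\big(\|\partial_x^jY\|_{(2-j)}+\|\partial_x^jU\|_{(3-j)}\big),\\
\|(F,G,g,h)\|&=\|F\|_{(0)}+\|G\|_{(1)}+\sum_e\big(\|g_e\|_{(2)}+\|h_e\|_{(1)}\big).
\end{align*}

Define a linear map $\cS$ from data to unknowns as follows. Multiply the data by $\theta e^{-\sigma t}$, take the Fourier transform, solve \eqref{frozen} with $\lambda=\sigma+i\tau$, invert the Fourier transform, and multiply by $\theta e^{\sigma t}$. For $|t|\le1$, the result solves \eqref{frozen} with $\partial_t$ in place of $\lambda$. By Lemma~\ref{lem-sys}, $\|\cS\|\le C_0$ with $C_0$ independent of $\Lambda$.

For $0<T_1<1$, let
\[
b_e(t)=\tfrac13\,\theta(t/T_1)\big(\Phi_{0,xx}(t,e)-p_e\big).
\]
The functions $T_1^{-1}b_e(T_1\,\cdot)$ are bounded in $C^2$ and have a fixed compact support. Hence $\int m^2|\hat b_e|\,d\tau\le CT_1^{1/3}$. Also, $b_e\in A_\rho$ for $r<\rho<r_L$. We fix $T_1$ small and then, by dominated convergence, $\Lambda$ large, so that
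\be\label{bsmall}
C_0\big(\|b_0\|_{(2)}+\|b_L\|_{(2)}\big)\le\frac14 .
\ee
From now on $T<T_1$, and the constants do not depend on $T$.

\medskip
\noindent{\it Step 2:} The fixed point. Let $|\xi|\le1$ and $V^\xi=\Phi^\xi_{xx}$. Since $P\Phi^\xi=0$,
\[
V^\xi_x=-\Phi^\xi_t-\Phi^\xi_x,\qquad V^\xi_{xx}+V^\xi=-\Phi^\xi_{tx}.
\]
By Lemma~\ref{lem-approx}, the traces of these two functions at $e\in\{0,L\}$ are flat. They are affine in $\xi$. We apply Lemma~\ref{lem-flat} to their coefficients, with $r<\rho<r_L$. This gives functions $\tilde g_e$ and $\tilde h_e$, affine in $\xi$, which coincide with these traces on $[0,T]$ and satisfy
\[
\|\tilde g_e\|_{(2)}+\|\tilde h_e\|_{(1)}\le C\eps_T,\qquad \eps_T:=e^{-c/\sqrt T}.
\]

Given a small pair $(Y,U)$, set $V=\theta V^\xi+U$. Let $\Phi$ be the solution of $\cD\Phi=V$ with $\Phi(\cdot,0)=\Phi_x(\cdot,0)=0$. With $\cI=\int_0^x$, this means
\be\label{volterra}
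\Phi+\tfrac13\cI(Y\Phi)+\tfrac1{18}\cI^2(Y^2\Phi)=\cI^2V .
\ee
By a Neumann series, $\Phi$ is a bounded Lipschitz function of $(Y,U,\xi)$ for the norm $\|\cdot\|_{(2)}$. Differentiating \eqref{volterra} in $x$ shows the same for $\Phi_x$. We define $\mathcal T_\xi(Y,U)=\cS(F,G,g,h)$, where
\begin{gather*}
F=-\tfrac12Y_x^2,\qquad G=\cQ(Y,\Phi),\\
g_e=\Big(b_eY+\tfrac13(V-\theta\Phi_{0,xx})Y\Big)(\cdot,e)-\tilde g_e,\qquad h_e=\tfrac1{18}(Y^2V)(\cdot,e)-\tilde h_e .
\end{gather*}

Every factor in $F$, $G$, and $h_e$ is controlled in $\|\cdot\|_{(1)}$, and every factor in $g_e$ is controlled in $\|\cdot\|_{(2)}$. Apart from $b_eY$, $\tilde g_e$, and $\tilde h_e$, all the terms are at least quadratic in $(Y,U,\xi)$. By \eqref{bsmall}, there is thus $R_0\in(0,1)$, independent of $T$, such that $\mathcal T_\xi$ is $\frac12$-Lipschitz on the ball of radius $R_0$ when $|\xi|\le R_0$. Moreover $\|\mathcal T_\xi(0,0)\|\le C\eps_T$. For small $T$, the map $\mathcal T_\xi$ therefore has a fixed point, which is continuous in $\xi$ and satisfies
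\be\label{small}
\|(Y,U)\|\le C\eps_T .
\ee

The functions $Y$, $U$, $\Phi$ are smooth in $t$ with values in $C^2([0,L])$. By their equations, they are smooth on $[-1,1]\times[0,L]$. For $|t|\le1$, we have $PY=-\frac12Y_x^2$ and $PV=\cQ(Y,\Phi)$, and $Y_x=0$ at both endpoints. For $t\in[0,T]$ and $x=e$,
\begin{gather*}
V_x=\tilde g_e+\tfrac13p_eY+g_e=\tfrac13YV,\\
V_{xx}+V=\tilde h_e+h_e=\tfrac1{18}Y^2V .
\end{gather*}
So \eqref{YV} holds.

\medskip
\noindent{\it Step 3:} The choice of $\xi$. Since $\Phi^\xi(0,0)=\Phi^\xi_x(0,0)=0$, we have $\cI^2V^\xi(0,\cdot)=\Phi^\xi(0,\cdot)$. By \eqref{volterra}, \eqref{small}, and Lemma~\ref{lem-approx},
\[
\big(\Phi(0,L),\Phi_x(0,L)\big)=\xi+O(\eps_T)\quad\mbox{uniformly for }|\xi|\le R_0 .
\]
The left-hand side is continuous in $\xi$. By Brouwer's theorem, it vanishes for some $\xi=O(\eps_T)$ when $T$ is small. We fix this $\xi$ and set $\by=Y_x$.

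Differentiating the equation of $Y$ in $x$ shows that $\by$ is a trajectory. By (G1) and \eqref{small}, $\|\by\|_r\le C\eps_T$, which is the required bound after decreasing $c$ and $T_0$. By Lemma~\ref{lem-gauge}, $\Phi$ solves \eqref{over} with $a=\by$. Finally, uniformly on $[0,T]\times[0,L]$,
\[
\Phi_{xx}=V+O(\eps_T)=\phi''+O(T+\eps_T).
\]
Both $\Phi(t,\cdot)$ and $\phi$ vanish at $x=0$ together with their first derivatives, so \eqref{close} follows. \qed

\end{document}
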